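# A short proof of the characterization of L²-projections under constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Musso and Oudjane characterized the L²-projection of a function $f$ on the non-negative functions $g$ with prescribed moments $\int gf_k=d_k$. The projection is $(f-\sum\alpha_kf_k)^+$ whenever a function of this form has the right moments. For two constraints with $f_1>0$, $f_2\ge0$, $\int f^+f_k<\infty$ and $0\le d_1\le\int f^+f_1$, they also gave a criterion for the existence of non-negative coefficients. We give a short proof of the characterization and, for $d_2>0$, of the criterion. One pointwise inequality and one extremal choice in a compact square replace the implicit curve, the differentiations and the two auxiliary lemmas of the original proof. For $d_2=0$ the original criterion can fail, and we correct it.

**Résumé.** Nous donnons une preuve courte de la caractérisation, due à Musso et Oudjane, de la projection L² sous contraintes linéaires, ainsi que de leur critère d'existence des coefficients pour deux contraintes positives, sous les hypothèses ci-dessus. Le critère est corrigé lorsque $d_2=0$.

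**Mathematics Subject Classification.** 62G07, 41A29.

**Keywords and phrases:** Density estimation, Projection, Moment constraints, Monotone systems.

## 1. Introduction

A kernel density estimate may take negative values, and it usually fails to reproduce the known moments of the underlying density. Several corrections are available. In [5] and [6], the estimate is turned into a probability density without increasing its quadratic error. In [7], the observations are reweighted to meet the constraints. In [9], Musso and Oudjane project the estimate on the set of densities satisfying the constraints.

Their method rests on a characterization theorem, which comes in two parts. The first part [9, Prop. 3.2] says that a function $(f-\sum\alpha_kf_k)^+$ which satisfies the constraints is the projection of $f$. The second part [9, Prop. 3.3] decides, for two non-negative constraint functions, when non-negative coefficients $\alpha_k$ exist, and locates them. Most of the work lies in the second part. Its proof solves the first constraint for a curve $\alpha_1(\alpha_2)$ and follows this curve in two separate cases. It then shows that the second moment decreases along the curve, using the implicit function theorem, a formal differentiation of integrals over moving sets, and the Cauchy–Schwarz inequality.

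Related problems have been treated by convex duality. Positive-part formulas go back at least to [8], and general existence theorems for the multipliers are given in [2] and [3]. In finite dimension, projections on a simplex with an additional constraint are reduced to scalar equations in [1] and [12]. We know of no proof of the explicit criterion of [9] other than the original one.

In this paper, we prove both parts directly. For the first part we claim no new idea. We use the Lagrangian sufficiency argument [4], in the pointwise form that is the quadratic case of [3, Lemma 2.8]. Applied to the zero function, the same inequality gives square integrability, so two assumptions of [9] can be dropped.

The simplification we propose concerns the second part. We relax the two equations into inequalities of opposite directions, and choose an extremal point among the solutions of these inequalities. This is the classical device of the maximal subsolution, familiar from Perron's method and from [10, 11]. Here it removes the curve and every derivative, and it treats the two cases at once. The only tools are dominated convergence, the intermediate value theorem and compactness.

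Section 2 contains the two proofs, under assumptions weaker than those of [9]. It also treats the value $d_2=0$, where the statement of [9] needs a correction. Section 3 returns to density estimation. Appendix A, which the main proof does not use, corrects the remaining general result of [9], on constraint functions in L².

## 2. Projection of a function under linear constraints

### 2.1. Formulation of the problem

Let $f\in L^2(\mathbb R^d)$, let $f_1,\dots,f_n$ be real-valued measurable functions and let $d_1,\dots,d_n$ be reals. We set

$$S=\Big\{g\in L^2 \;\Big|\; g\ge0,\ \ gf_k\in L^1\ \text{ and } \int gf_k=d_k\ \text{ for }k=1,\dots,n\Big\}.$$

A projection of $f$ on $S$ is a minimizer of $\|f-g\|_2$ over $g\in S$. For $\alpha\in\mathbb R^n$, we write

$$\varphi_\alpha=\sum_{k=1}^n\alpha_kf_k,\qquad g_\alpha=(f-\varphi_\alpha)^+ .$$

### 2.2. The case of $n$ arbitrary constraint functions

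**Proposition 2.1.** *Let $\alpha\in\mathbb R^n$ be such that $g_\alpha f_k\in L^1$ and $\int g_\alpha f_k=d_k$ for all $k$. Then $g_\alpha\in S$ and*

$$\|f-g_\alpha\|_2^2+\|g-g_\alpha\|_2^2\le\|f-g\|_2^2\qquad\text{for all } g\in S. \tag{1}$$

*In particular, $g_\alpha$ is the unique projection of $f$ on $S$.*

*Proof.* For any function $g\ge0$ we have, pointwise,

$$(f-g_\alpha)^2+(g-g_\alpha)^2\le(f-g)^2+2\varphi_\alpha\,(g-g_\alpha), \tag{2}$$

because the right side minus the left side is $2(g-g_\alpha)(g_\alpha-f+\varphi_\alpha)=2g\,(\varphi_\alpha-f)^+$. For $g=0$ the right side is integrable, so $g_\alpha\in L^2$ and hence $g_\alpha\in S$. For $g\in S$ the last term has integral zero, which gives (1). □

This is [9, Prop. 3.2] without its assumptions that $ff_k\in L^1$ and that $S$ is closed. The latter fails for the set of L² probability densities on $\mathbb R$, since $N^{-1}\mathbf 1_{[0,N]}\to0$ in L². Notice that the proof is unchanged if $\mathbb R^d$ is replaced by a measurable subset.

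### 2.3. The case of two non-negative constraint functions

In this subsection and the next one, $n=2$ and

$$f_1>0,\quad f_2\ge0,\quad \int f^+f_k<\infty\ \ (k=1,2),\quad 0\le d_1\le\int f^+f_1,\quad d_2\ge0 . \tag{3}$$

We let $\alpha$ range over the compact square $Q=[0,\infty]^2$, with the conventions $\infty\cdot0=0$ and $(-\infty)^+=0$, and we set

$$M_k(\alpha)=\int g_\alpha f_k,\qquad k=1,2 .$$

Both functions are non-increasing in each variable. Since $0\le g_\alpha\le f^+$, they are continuous on $Q$ by dominated convergence. Moreover, $M_1(\alpha)=0$ if $\alpha_1=\infty$, and $M_2(\alpha)=0$ if either coordinate is infinite.

The intermediate value theorem provides two points $a$ and $b$ on the boundary of $Q$ such that $M_1(a)=M_1(b)=d_1$, of the form

$$a=(\bar\alpha_1,0),\qquad b=\begin{cases}(0,\bar\alpha_2)&\text{if } M_1(0,\infty)=\int_{\{f_2=0\}}f^+f_1\le d_1\quad\text{(Case 1)},\\[2pt] (\bar{\bar\alpha}_1,\infty)&\text{otherwise}\quad\text{(Case 2)}.\end{cases}$$

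If there are several such points, any choice will do.

**Proposition 2.2.** *Assume (3). The system*

$$M_1(\alpha)=d_1,\qquad M_2(\alpha)=d_2 \tag{4}$$

*has a solution in $Q$ if and only if*

$$M_2(b)\le d_2\le M_2(a). \tag{5}$$

*The finite solutions, when there are any, form a closed convex set, hence a single point or a continuum.*

*If $d_2>0$, every solution is finite and lies in $[b_1,a_1]\times[0,b_2]$. In that case, $f$ has a projection on $S$ of the form $(f-\alpha_1f_1-\alpha_2f_2)^+$, with non-negative reals $\alpha_1,\alpha_2$, if and only if (5) holds.*

Written out, (5) reads

$$\int(f-\bar\alpha_2f_2)^+f_2\le d_2\le\int(f-\bar\alpha_1f_1)^+f_2\quad\text{in Case 1},$$

$$0\le d_2\le\int(f-\bar\alpha_1f_1)^+f_2\quad\text{in Case 2}.$$

These are Conditions 1 and 2 of [9, Prop. 3.3], and the rectangle gives the bounds stated there. We do not need $f$ or $f_1$ to be bounded, nor $f_1$ and $f_2$ to be linearly independent.

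*Proof.* **Comparison.** Let $\alpha\ne\beta$ be points of $Q$ with $M_1(\alpha)=M_1(\beta)$ and $M_2(\alpha)>0$. Then $\alpha$ and $\beta$ are *not comparable* in the coordinatewise order. Otherwise $g_\alpha-g_\beta$ would have a constant sign and would be non-zero on the set $\{g_\alpha f_2>0\}$, which has positive measure. This is incompatible with $\int(g_\alpha-g_\beta)f_1=0$.

We deduce that, for all $\alpha,\beta\in Q$,

$$M_1(\alpha)=M_1(\beta)\ \text{ and }\ M_2(\alpha)>M_2(\beta)\quad\Longrightarrow\quad\alpha_1>\beta_1\ \text{ and }\ \alpha_2<\beta_2 . \tag{6}$$

Indeed, the only alternative is $\alpha_1<\beta_1$ and $\alpha_2>\beta_2$. These four numbers are then finite, because $M_2(\alpha)>0$ and $M_1(\beta)=M_1(\alpha)>0$. Since the positive part is non-decreasing, we get the contradiction

$$0\le\int(g_\alpha-g_\beta)(\varphi_\beta-\varphi_\alpha)=(\beta_2-\alpha_2)\big(M_2(\alpha)-M_2(\beta)\big)<0 .$$

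**Necessity.** Let $\alpha$ solve (4). By (6), $d_2>M_2(a)$ would give $\alpha_2<0$, and $d_2<M_2(b)$ would give both $b_1>0$ and $b_2<\infty$. Neither is possible.

**Sufficiency.** Under (5), the compact set

$$T=\{\alpha\in Q\mid M_1(\alpha)\ge d_1,\ \ M_2(\alpha)\le d_2\}$$

contains $b$. Among the points of $T$ with the largest first coordinate, let $\alpha$ be the one with the smallest second coordinate.

- If $M_1(\alpha)>d_1$, then $\alpha_1<\infty$, and we can increase $\alpha_1$ slightly without leaving $T$. Hence $M_1(\alpha)=d_1$.
- If $M_2(\alpha)<d_2$, then $M_2(\alpha)<M_2(a)$, so $\alpha_2>0$ by (6). We can then decrease $\alpha_2$ slightly (to a large finite value if $\alpha_2=\infty$) without leaving $T$. Hence $M_2(\alpha)=d_2$.

**The set of solutions.** By Proposition 2.1, a finite $\alpha$ solves (4) exactly when $g_\alpha$ is the projection. Thus two finite solutions $\alpha,\beta$ satisfy $g_\alpha=g_\beta$ a.e. For $\gamma$ on the segment $[\alpha,\beta]$, the function $g_\gamma$ lies between $g_\alpha$ and $g_\beta$, so $\gamma$ is also a solution. Closedness follows from continuity.

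Finally, if $d_2>0$, a solution is finite because $M_2$ is positive there. A point outside $[b_1,a_1]\times[0,b_2]$ is distinct from $a$ and $b$ and comparable with one of them. By the first step, it is not a solution. □

### 2.4. The case where $d_2=0$

For $d_2=0$, condition (5) reduces to $M_2(b)=0$, and it remains necessary for the existence of finite coefficients. It says that $b$ itself solves (4). If $b$ is finite, that is, in Case 1 with $\bar\alpha_2<\infty$, we obtain the conclusion of [9] with $\alpha=b$. In general, the answer is as follows.

**Proposition 2.3.** *Assume (3), $d_2=0$ and $M_2(b)=0$. Then $g_b$ is the projection of $f$ on $S$. A pair $\alpha\in[0,\infty)^2$ satisfies $g_\alpha=g_b$ a.e. if and only if*

- *$f\le\varphi_\alpha$ a.e., when $d_1=0$;*
- *$\alpha_1=b_1$ and $f\le\varphi_\alpha$ a.e. on $\{f_2>0\}$, when $d_1>0$.*

*Proof.* If $d_1=0$, then $S=\{0\}$ and $g_b=0$ a.e., and the claim follows.

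Let $d_1>0$, so that $b_1<\infty$, and put $Z=\{f_2=0\}$. The function $g_b$ and all the elements of $S$ vanish a.e. outside $Z$. On $Z$ we have $g_b=(f-b_1f_1)^+$. Proposition 2.1, applied on $Z$ with the single constraint function $f_1$, shows that $g_b$ is the projection.

Since $g_b>0$ on a subset of $Z$ of positive measure, the equality $g_\alpha=g_b$ a.e. on $Z$ means $\alpha_1=b_1$. Outside $Z$, it means $f\le\varphi_\alpha$ a.e. □

**Example 2.4.** On $\mathbb R$, take

$$f=2\cdot\mathbf 1_{[-1,1]},\qquad f_1(x)=\frac1{\max(1,x^2)},\qquad f_2(x)=x\,\mathbf 1_{[0,1]}(x),\qquad (d_1,d_2)=(1,0).$$

All the assumptions of [9, Prop. 3.3] hold, and so does its Condition 2. Here $b=(1,\infty)$, and the projection is $\mathbf 1_{[-1,0]}$. A representation with real coefficients would require $\alpha_1=1$ and $\alpha_2x\ge1$ for almost all $x\in(0,1)$, which is impossible. So the restriction $d_2>0$ in the last assertion of Proposition 2.2 cannot be removed.

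## 3. Kernel density estimation under a moment constraint

Let $X_1,\dots,X_N$ be a sample from a density $p\in L^2$. Let $\hat p$ be a kernel estimate of $p$, built from a possibly signed kernel in $L^1\cap L^2$ of integral one. Suppose we know that $\int pf_2=d_2>0$, where $f_2\ge0$ and $\int\hat p^+f_2<\infty$.

Then (3) holds with $f=\hat p$, $f_1\equiv1$ and $d_1=1$. Whenever (5) is satisfied, Proposition 2.2 provides a probability density

$$g^*=(\hat p-\alpha_1-\alpha_2f_2)^+,\qquad\alpha_1,\alpha_2\ge0,$$

with the prescribed moment. Taking $g=p$ in (1), we obtain for every such sample

$$\|g^*-p\|_2^2\le\|\hat p-p\|_2^2-\|\hat p-g^*\|_2^2 .$$

## Appendix A. The case of constraint functions in L²

It is asserted in [9, Prop. 3.1] that real coefficients always exist when the $f_k$ are linearly independent in L². Example 2.4 contradicts this as well. The assertion becomes true under the classical qualification of [2, 8]. We include the usual dual argument for completeness.

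**Proposition A.1.** *Let $f\in L^2$, and let $f_1,\dots,f_n$ be linearly independent in L². If $S$ contains a function $q>0$ a.e., then the projection of $f$ on $S$ is $g_\alpha$ for some $\alpha\in\mathbb R^n$.*

*Proof.* By dominated convergence, the function $\Phi(\alpha)=\frac12\|g_\alpha\|_2^2+\sum_k\alpha_kd_k$ is continuously differentiable, with $\partial_k\Phi=d_k-\int g_\alpha f_k$. We have $\sum_k\alpha_kd_k=\int q\varphi_\alpha$. Integrating the inequality $\frac12(u^+)^2-qu\ge q|u|-2q^2$ with $u=f-\varphi_\alpha$ therefore gives

$$\Phi(\alpha)\ge\int q\,|\varphi_\alpha|-C,$$

where $C$ does not depend on $\alpha$. Since $\alpha\mapsto\int q|\varphi_\alpha|$ is a norm on $\mathbb R^n$, the function $\Phi$ attains its minimum. Its gradient vanishes there, and Proposition 2.1 applies. □
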